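\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ee}{\mathbf{e}}

\begin{document}

\title{How Persistent Can a State-Dependent Autoregression Be? Extremal Models and Sharp Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how slowly a state-dependent autoregression (SDAR) can forget its initial value when only a bound on its coefficients is known. For every radial growth bound on the regression function, in every dimension and for all spherical unimodal errors, we identify one model which is the slowest in total variation at every horizon. For a scalar model without intercept and a measurable persistence function bounded by $K<1$, it is the linear AR(1) model. The convergence rate is therefore at most $K$, with no smoothness assumption, and under Gaussian errors only linear models attain $K$. When a bounded state-dependent intercept is allowed, the slowest model is a two-regime SETAR model, whose gap we evaluate asymptotically. The bound $K$ fails for vector series: as $K\to1$, the smallest gap has order $(1-K)/|\log(1-K)|$ in dimension two and $(1-K)^{d/2}$ in dimension $d\geq3$. We apply the results to SDAR models fitted to realized volatility.
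\end{abstract}

Mathematics Subject Classification (2020): 60J05, 62M10, 60E15\\

JEL classification: C22, C32\\

{\bf Keywords}: State-dependent autoregressive models, persistence function, geometric ergodicity, threshold models, reflection coupling.

\section{Introduction}
In this paper we consider the SDAR model of Gobbi and Mulinacci (2020),
\begin{equation}\label{sdar}
Y_t=\alpha+\psi(Y_{t-1})Y_{t-1}+\xi_t .
\end{equation}
They call $\psi$ the \emph{persistence function} and read its values as a measure of memory, by analogy with the coefficient of an AR(1) process. Their theory, however, rests on other quantities. Their assumption \textbf{a1} is $|\psi(y)|+|y\psi'(y)|\leq K<1$, which makes the regression function a contraction, and their assumption \textbf{a2} is that $\psi(y)y$ is bounded. We ask whether $\psi$ deserves its name. \emph{If we only know that $|\psi|\leq K$, does the process forget its past at least as fast as the AR(1) process with coefficient $K$? If not, which model is the slowest?}

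There are reasons to doubt it. The bound allows $\psi$ to change sign arbitrarily often, so that nearby states can be sent far apart. In general the chain is neither contracting, nor monotone, nor reversible.

It is classical that bounds of this kind give geometric ergodicity at some rate: see Chen and Tsay (1993), Bhattacharya and Lee (1995) and An and Huang (1996). Explicit rates follow from drift and minorization conditions, as in Rosenthal (1995), Baxendale (2005) and Hairer and Mattingly (2011). Qin and Hobert (2021) show that such rates can be far from the truth even for linear Gaussian autoregressions. Sharp rates are known under additional structure. Lund and Tweedie (1996) treat stochastically ordered chains, and one-shot coupling gives the rate $K$ for $K$-Lipschitz regression functions (see Sixta and Rosenthal, 2022). Without contraction, trajectories driven by the same errors need not approach each other at all (Doukhan and Truquet, 2026). For a regression function which is only assumed to be bounded, the answer is Dobrushin's coefficient. Polyanskiy and Wu (2016) recall this case and study a constraint on second moments instead.

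The closest works to ours are Eberle and Majka (2019) and Durmus et al. (2021), who use a discrete version of the reflection coupling of Lindvall and Rogers (1986). The former obtain explicit contraction rates, also under a Lyapunov condition. The latter dominate the \emph{distance} between two trajectories by a one-dimensional chain, given a modulus of continuity for the regression function. We use the same reflection, but we follow \emph{the larger of the two norms} of the trajectories. This requires no continuity, and the resulting bound is attained by a model of the class at every horizon. In analytic form, the argument is a two-point symmetrization (Baernstein and Taylor, 1976) which propagates an oscillation bound, in the spirit of Andrews and Clutterbuck (2009). To our knowledge, neither the extremal model under a growth bound nor the rate $K$ under $|\psi|\le K$ has been obtained before.

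The answer to our question is yes for scalar models without intercept, where the derivative term in \textbf{a1} can simply be deleted. It is no when there is an intercept, and no in every dimension $d\geq2$. All three answers come from one comparison theorem. It also links the two families which Gobbi and Mulinacci compare empirically, since its extremal models are threshold autoregressions in the sense of Tong and Lim (1980).

The paper is organized as follows. Section 2 states the results. Section 3 applies them to the persistence functions fitted by Gobbi and Mulinacci. Section 4 concludes. The proofs are in two appendices.

\section{Extremal models: definitions and theoretical results}
We work with the Markov chain on $\mathbb{R}^d$ given by
\begin{equation}\label{model}
Y_t=f(Y_{t-1})+\xi_t,\qquad t\geq1,
\end{equation}
where $f$ is Borel and the errors are i.i.d. Model (\ref{sdar}) is the case $d=1$, $f(y)=\alpha+\psi(y)y$. We denote the transition kernel by $P_f$, the Euclidean norm by $|\cdot|$, the first basis vector by $\ee$ and the standard normal distribution function by $\Phi$. We put $\sgn(0)=1$ and $\|\nu-\nu'\|=\sup_A|\nu(A)-\nu'(A)|$. The \emph{rate} of the model is
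$$\rho(f)=\sup_{x,x'}\ \limsup_{n\to\infty}\|P_f^n(x,\cdot)-P_f^n(x',\cdot)\|^{1/n},$$
and $1-\rho(f)$ is its \emph{gap}. The comparison theorem needs two assumptions.
\begin{itemize}
\item \textbf{b1}. The errors have a bounded density $p(z)$ which is a nonincreasing function of $|z|$.
\item \textbf{b2}. $|f(y)|\leq u(|y|)$ for all $y$, where $u:[0,\infty)\to[0,\infty)$ is a given nondecreasing function.
\end{itemize}
Define
$$f_*(y)=u(|y|)\sgn(y_1)\,\ee,\qquad P_*=P_{f_*}.$$

\begin{theorem}\label{extremal}
Assume \textbf{b1} and let $f_1,\dots,f_n$ satisfy \textbf{b2}. If $r>0$ and $|x|,|x'|\leq r$, then
$$\|P_{f_1}\cdots P_{f_n}(x,\cdot)-P_{f_1}\cdots P_{f_n}(x',\cdot)\|\leq\|P_*^n(r\ee,\cdot)-P_*^n(-r\ee,\cdot)\| .$$
In particular, $\rho(f_*)$ is the maximum of $\rho(f)$ over all $f$ satisfying \textbf{b2}.
\end{theorem}
\begin{proof} See Appendix 1. \end{proof}

\begin{remark}
For $d=1$ and $u(r)=Kr+b$, assumption \textbf{b2} describes the first-order state-dependent models of Priestley (1980) with intercept $|\alpha(y)|\leq b$ and coefficient $|\psi(y)|\leq K$. The slowest of them is the SETAR model
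$$Y_t=KY_{t-1}+b\sgn(Y_{t-1})+\xi_t .$$
Since the $f_t$ may vary with $t$, the bound also holds conditionally on covariates which are independent of the errors.
\end{remark}

\begin{remark}
Unimodality cannot be dropped. Let $\xi_t$ be uniform on the set $S$ of points within $\varepsilon/2$ of $\pm1$. Let $f=\varepsilon$ on $S+\varepsilon$, $f=-\varepsilon$ on $S-\varepsilon$, and $f=0$ elsewhere. For small $\varepsilon$ we have $|f(y)|\leq K|y|$, but $S+\varepsilon$ and $S-\varepsilon$ are disjoint absorbing sets. Hence $\rho(f)=1$.
\end{remark}

The finer results use one more assumption.
\begin{itemize}
\item \textbf{b3}. $\xi_t\sim N(0,\sigma^2I_d)$ and $u(r)\leq Kr+b$, with $0\leq K<1$ and $b\geq0$.
\end{itemize}
Under \textbf{b2} and \textbf{b3} there is a unique invariant law $\Pi$, and $\rho(f)$ is the usual rate of geometric convergence to $\Pi$ (Lemma \ref{spectral}). The next theorem applies with $\mu=0$ to model (\ref{sdar}) when $\alpha=0$ and $|\psi|\leq K$.

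\begin{theorem}\label{scalar}
Let $d=1$ and $0<K<1$, assume \textbf{b1}, and suppose that for some $\mu$
\begin{equation}\label{centered}
|f(y)-\mu|\leq K|y-\mu|\qquad\text{for all }y.
\end{equation}
\begin{itemize}
\item[(i)] If $|x-\mu|,|x'-\mu|\leq r$, then
$$\|P_f^n(x,\cdot)-P_f^n(x',\cdot)\|\leq\PP\Big(\Big|\sum_{j=0}^{n-1}K^j\xi_{j+1}\Big|\leq K^nr\Big).$$
Consequently $\rho(f)\leq K$.
\end{itemize}
If moreover $\xi_t\sim N(0,\sigma^2)$, the following statements hold.
\begin{itemize}
\item[(ii)] For $x,x'$ as above, $|\E_xY_n-\E_{x'}Y_n|\leq2K^nr$. The autocovariances and the $\beta$-mixing coefficients of the stationary process satisfy
$$|\operatorname{Cov}(Y_0,Y_n)|\leq\frac{2\sigma^2K^n}{1-K^2},\qquad\beta(n)\leq\frac{2K^n}{\sqrt{\pi(1-K^{2n})}}.$$
\item[(iii)] $\rho(f)=K$ if and only if $f(y)-\mu=K(y-\mu)$ almost everywhere or $f(y)-\mu=-K(y-\mu)$ almost everywhere.
\end{itemize}
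\end{theorem}
\begin{proof} See Appendix 1. \end{proof}

Assumption \textbf{a1} implies (\ref{centered}), with $\mu$ the fixed point of $f$. Condition (\ref{centered}) is much weaker, since it only involves the chords through one point of the graph.

For Gaussian errors, let $\lambda_d(K,b)$ be the largest rate among all models with $|f(y)|\leq K|y|+b$. It equals $\rho(f_*)$ for $u(r)=Kr+b$. In particular $\lambda_1(K,0)=K$.

\begin{theorem}\label{worst}
Let $\xi_t\sim N(0,\sigma^2I_d)$ and $0\le K<1$.
\begin{itemize}
\item[(i)] Put $\Delta=\frac b\sigma\sqrt{\frac{1+K}{1-K}}$. Then $1-\lambda_1(K,b)\leq2\Phi(-\Delta)$, and for fixed $K$
$$1-\lambda_1(K,b)\sim2\Phi(-\Delta)\qquad\text{as }b/\sigma\to\infty .$$
Moreover, $\lambda_1(K,b)\leq\theta$ for every $\theta\in(K,1)$ such that $2\Phi\big(\frac{b\theta}{\sigma(\theta-K)}\big)-1\leq\theta$.
\item[(ii)] If $d\geq2$ and $K>0$, then $\lambda_d(K,0)>K$ and $1-\lambda_d(K,0)\leq(1-K^2)^{d/2}$. As $K\to1$, up to constant factors depending only on $d$,
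$$1-\lambda_d(K,0)\asymp\begin{cases}(1-K)/|\log(1-K)|,&d=2,\\ (1-K)^{d/2},&d\geq3.\end{cases}$$
\end{itemize}
\end{theorem}
\begin{proof} See Appendix 2. \end{proof}

Part (ii) concerns the models $Y_t=\Psi(Y_{t-1})Y_{t-1}+\xi_t$ in which the matrix $\Psi(y)$ has operator norm at most $K$. The extremal model stores the past in the sign of one coordinate. It can lose that sign only when the whole vector is close to the origin, and this is rare in higher dimension.

Finally we return to a constant intercept. Here $\sup|\psi|$ alone does not bound the rate away from one.

\begin{proposition}\label{intercept}
Let $\xi_t\sim N(0,\sigma^2)$, $0<K<1$, $\alpha\neq0$ and $\Delta=\frac{K|\alpha|}\sigma\sqrt{\frac{1+K}{1-K}}$. Every model (\ref{sdar}) with $|\psi|\leq K$ has $\rho(f)\leq\lambda_1(K,K|\alpha|)$. One of them, which satisfies $0\leq\psi\leq K$ and \textbf{a2}, has $\rho(f)\geq1-4\Phi(-\Delta/2)$. Hence, as $|\alpha|/\sigma\to\infty$, the smallest gap in this class lies between $e^{-(1/2+o(1))\Delta^2}$ and $e^{-(1/8+o(1))\Delta^2}$.
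\end{proposition}
\begin{proof} See Appendix 2. \end{proof}

\section{Application}
\subsection{Two persistence functions}
Gobbi and Mulinacci (2020) use Gaussian errors and the specifications
$$\text{M1: }\ \psi(y)=e^{-\gamma_0-\gamma_1|y|^{2\kappa}},\qquad\text{M2: }\ \psi(y)=\frac1{\gamma_0+\gamma_1|y|^{2\kappa}},$$
with $\gamma_1,\kappa>0$ (they write $r$ for $\kappa$). Assume that $\psi(0)<1$, with $\gamma_0>1$ in M2. If $\alpha=0$, Theorem \ref{scalar} gives $\rho(f)<\psi(0)$ for all $\gamma_1$ and $\kappa$. In both families the Lipschitz constant of $f$ tends to infinity with $\kappa$, so this includes models for which \textbf{a1} fails.

For general $\alpha$, let $\mu$ be the fixed point of $f$, that is, $\mu(1-\psi(\mu))=\alpha$. The quantity that matters in (\ref{centered}) is the \emph{centered persistence function}
$$\tilde\psi(y)=\frac{y\psi(y)-\mu\psi(\mu)}{y-\mu}.$$
We claim that
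\begin{equation}\label{chord}
\inf f'\leq\tilde\psi\leq K_0:=\tfrac12\big(\psi(0)+\psi(\mu)\big).
\end{equation}
The lower bound is the mean value theorem. For the upper bound we may take $\mu\geq0$, since $\psi$ is even. If $y\geq0$, then $\tilde\psi(y)=\psi(\mu)+y\frac{\psi(y)-\psi(\mu)}{y-\mu}\leq\psi(\mu)$. If $y<0$, then $\tilde\psi(y)$ is the average of $\psi(\mu)$ and $\psi(y)$ with weights proportional to $\mu$ and $|y|$. Either $\psi(y)\leq\psi(\mu)$ or the second weight is less than $1/2$, and (\ref{chord}) follows.

Suppose that $\kappa\leq1/2$. Then $f'\geq0$ in M2, and $\inf f'=-2\kappa e^{-1-1/(2\kappa)}\psi(0)\geq-e^{-2}\psi(0)$ in M1. So Theorem \ref{scalar} applies with $K=K_0$. By comparison, the Lipschitz constant of $f$ is $f'(0)=\psi(0)$.

\subsection{The fitted volatility models}
Table \ref{tab} evaluates these bounds at the estimates in Table 2 of Gobbi and Mulinacci (2020), for the three models they select. All three have $\kappa<1/2$. The estimates are treated as exact. For the FTSE100 model \textbf{a2} fails, because $|y\psi(y)|$ grows like $|y|^{1-2\kappa}$, but Theorem \ref{scalar} does not need it.

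\begin{table}[h]
\centering
\begin{tabular}{llccc}
\hline
Index & Model & $\mu$ & Lipschitz constant & $K_0$ (rounded up)\\
\hline
CAC40 & M1 & $-3.87$ & 0.688 & 0.640\\
DAX30 & M1 & $-3.88$ & 0.641 & 0.578\\
FTSE100 & M2 & $-4.16$ & 0.854 & 0.762\\
\hline
\end{tabular}
\caption{Upper bounds for the weekly rate $\rho(f)$.}\label{tab}
\end{table}

\section{Concluding remarks}
We have found the slowest autoregression under an arbitrary radial growth bound. In the scalar case the persistence function does bound the persistence, provided that it is centered at a fixed point of the regression function. For a fixed nonzero intercept and the uncentered $\psi$, we have determined the exponent of the smallest gap only within a factor of four. Its exact value, and the extremal model when there are several lags, remain open.

\section{Appendix 1}
In this appendix we prove Theorems \ref{extremal} and \ref{scalar}. In both appendices Gaussian errors are rescaled so that $\sigma=1$. All test functions are Borel, and they are bounded or, for Gaussian errors, $O(e^{|y|})$.

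For a complex function $h$ put
$$Gh(a)=\int h(z)p(z-a)\,dz,\qquad\omega_h(r)=\sup_{|x|,|x'|\leq r}|h(x)-h(x')|,$$
so that $P_fh=(Gh)\circ f$. For $\omega:[0,\infty)\to[0,\infty)$ put $\omega^\sharp(z)=\omega(|z|)\sgn(z_1)$ and
$$J\omega(s)=\frac12\int\omega(|z|)\,|p(z-s\ee)-p(z+s\ee)|\,dz,\qquad Q\omega=(J\omega)\circ u,\qquad q_n=Q^n1.$$
By \textbf{b1}, the difference inside the absolute value has the sign of $z_1$. Therefore
\begin{equation}\label{sharp}
G\omega^\sharp(\pm s\ee)=\pm J\omega(s),\qquad P_*\omega^\sharp=(Q\omega)^\sharp .
\end{equation}
If $\omega$ is nondecreasing, then $\omega^\sharp$ is nondecreasing in $z_1$. By (\ref{sharp}), $J\omega$ and $Q\omega$ are then nondecreasing too.

\begin{lemma}\label{key}
If $|a'|\leq|a|$, then $|Gh(a)-Gh(a')|\leq J\omega_h(|a|)$. The inequality is strict if the errors are Gaussian, $|a'|<|a|$ and $\omega_h>0$ on $(0,\infty)$.
\end{lemma}
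\begin{proof}
We may assume $a\neq a'$. Write $\omega=\omega_h$ and set
$$v=\frac{a-a'}{|a-a'|},\qquad\ell=\frac{|a|^2-|a'|^2}{2|a-a'|}\geq0,\qquad D=\{z:\langle z,v\rangle>\ell\}.$$
Thus $D$ is the set of points closer to $a$ than to $a'$. The reflection $\tau z=z-2(\langle z,v\rangle-\ell)v$ exchanges $a$ and $a'$, so
$$Gh(a)-Gh(a')=\int_D\big(h(z)-h(\tau z)\big)\big(p(z-a)-p(z-a')\big)\,dz .$$
On $D$ the second factor is nonnegative, and $|\tau z|^2=|z|^2-4\ell(\langle z,v\rangle-\ell)\leq|z|^2$. Hence the first factor is at most $\omega(|z|)$ in modulus.

Let $\bar a=a-2\langle a,v\rangle v=a'-2\ell v$ be the reflection of $a$ in $v^\perp$. For $z\in D$ we have $\langle z-a',v\rangle>0$, so $|z-\bar a|\geq|z-a'|$ and $p(z-\bar a)\leq p(z-a')$. This is strict for Gaussian errors when $\ell>0$. Since $\langle a,v\rangle>0$, we also have $p(z-a)\geq p(z-\bar a)$ on the half-space $\{\langle z,v\rangle>0\}$, which contains $D$. Consequently
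\begin{align*}
|Gh(a)-Gh(a')|&\leq\int_{\langle z,v\rangle>0}\omega(|z|)\big(p(z-a)-p(z-\bar a)\big)\,dz\\
&=\int\omega(|z|)\sgn\langle z,v\rangle\,p(z-a)\,dz\\
&=\frac12\int\omega(|z|)\sgn\langle z,v\rangle\big(p(z-a)-p(z+a)\big)\,dz .
\end{align*}
By rotation invariance, the last integral is at most $J\omega(|a|)$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{extremal}}
\begin{proof}
By \textbf{b2}, Lemma \ref{key} and the monotonicity of $J\omega_h$,
\begin{equation}\label{step}
\omega_{P_fh}(r)\leq\omega_{Gh}(u(r))\leq Q\omega_h(r).
\end{equation}
Take $h=1_A$, for which $\omega_h\leq1$, and iterate. Since $Q$ is a positive kernel, the left side of the inequality in the theorem is at most $q_n(r)$. For $A=\{z_1\geq0\}$ we have $1_A=(1+1^\sharp)/2$, and (\ref{sharp}) gives
$$P_*^n(r\ee,A)-P_*^n(-r\ee,A)=q_n(r).$$
As $f_*$ itself satisfies \textbf{b2}, the right side of the inequality equals $q_n(r)$.
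\end{proof}

Let $W(y)=e^{|y|}$, and let $\mathcal B$ be the Banach space of complex Borel functions with $\|h\|_W=\sup|h|/W<\infty$.

\begin{lemma}\label{spectral}
Assume \textbf{b2} and \textbf{b3}. The chain converges in total variation to a unique invariant law $\Pi$, and $\Pi(W)<\infty$. For each $\theta>\rho(f)$ there is a constant $C$ such that
\begin{equation}\label{weighted}
|P_f^nh(x)-P_f^nh(x')|\leq C\theta^n\|h\|_W\big(W(x)+W(x')\big).
\end{equation}
Hence $\rho(f)=\sup_x\limsup_n\|P_f^n(x,\cdot)-\Pi\|^{1/n}$. If $\rho(f)>0$, there are a nonconstant $h\in\mathcal B$ and $\zeta\in\mathbb C$ with $|\zeta|=\rho(f)$ such that $P_fh-\zeta h$ is constant.
\end{lemma}
\begin{proof}
For $t\geq1$ we have $P_fW^t\leq C_te^{tK|y|}\leq\frac12W^t+C_t'$. In particular $\sup_nP_f^nW^t(x)<\infty$. The transition density is positive and bounded below on bounded sets, so the chain is irreducible and aperiodic and bounded sets are small. The first assertion is then the geometric ergodic theorem (Meyn and Tweedie, 2009, Theorem 15.0.1).

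The operator $P_f$ is compact on $\mathcal B$. Indeed, if $\|h_j\|_W\leq1$, the functions $Gh_j$ and their gradients are locally uniformly bounded, so a subsequence converges locally uniformly. Along it, $P_fh_j$ converges uniformly on bounded sets, while $|P_fh_j|/W\leq C_1e^{-(1-K)|y|}$.

Let $\varrho$ be the spectral radius of the induced compact operator on $\mathcal B$ modulo constants. Then (\ref{weighted}) holds for all $\theta>\varrho$, so $\rho(f)\leq\varrho$. If $\varrho>0$, it is the modulus of an eigenvalue $\zeta$, with a nonconstant eigenfunction $h$. Choose $x,x'$ with $h(x)\neq h(x')$. H\"older's inequality and the moment bounds give
$$\varrho^n|h(x)-h(x')|=|P_f^nh(x)-P_f^nh(x')|\leq C_{t,x,x'}\|P_f^n(x,\cdot)-P_f^n(x',\cdot)\|^{1-1/t}.$$
Letting $n$ and then $t$ tend to infinity gives $\rho(f)\geq\varrho$. The formula for $\rho(f)$ follows from the triangle inequality and from integrating (\ref{weighted}) against $\Pi(dx')$.
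\end{proof}

\noindent\textbf{Proof of Theorem \ref{scalar}}
\begin{proof}
We may take $\mu=0$. With $u(r)=Kr$ we have $f_*(y)=Ky$.

(i) Let $S_n$ be the sum in the statement. By (\ref{sharp}), $q_n(r)=\E\sgn(K^nr+S_n)=\PP(|S_n|\leq K^nr)$. This is at most $2K^nr\sup p$.

(ii) For $g(r)=r$ we have $g^\sharp(y)=y$, so $Jg=g$ and $Qg=Kg$. Iterating (\ref{step}) from $h(y)=y$ gives the bound on the forecasts. Let $Y,Y'$ be independent with law $\Pi$. Stationarity gives $\E Y^2\leq1/(1-K^2)$. With $F(x)=\E_xY_n$ we get
$$|\operatorname{Cov}(Y_0,Y_n)|=\big|\E(Y-\E Y)(F(Y)-F(0))\big|\leq2K^n\E Y^2 .$$
Also $\beta(n)=\E\|P_f^n(Y,\cdot)-\Pi\|\leq\E q_n(|Y|\vee|Y'|)$. To conclude, use $\E(|Y|\vee|Y'|)\leq(2\E Y^2)^{1/2}$ and
$$q_n(r)\leq\sqrt{2/\pi}\,K^nr\sqrt{(1-K^2)/(1-K^{2n})}.$$

(iii) If $f(y)=\pm Ky$ almost everywhere, then from almost every starting point the chain has the law of the linear model, whose rate is $K$.

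Conversely, let $\rho(f)=K$. Take $h$ and $\zeta$ from Lemma \ref{spectral} and put $\omega=\omega_h$. Then $K\omega=\omega_{P_fh}\leq Q\omega$, so
$$y\big(P_*\omega^\sharp(y)-K\omega^\sharp(y)\big)\geq0\qquad\text{for all }y.$$
The AR(1) kernel $P_*$ is self-adjoint with respect to $N(0,1/(1-K^2))$. Its eigenvalues $K^j$, $j\geq0$, are simple, and $P_*y=Ky$. So the displayed function has integral zero, and $P_*\omega^\sharp=K\omega^\sharp$ almost everywhere. Thus $\omega^\sharp$ is a multiple of $y$. Since $\omega$ is monotone and $h$ is not constant, after rescaling $h$ we have $\omega(r)=2r$ for all $r$.

Let $H=Gh$. By (\ref{step}), $2Kr\leq\omega_H(Kr)\leq2Kr$, so $\omega_H(s)=2s$ for all $s$. This supremum is attained because $H$ is continuous. By the strict inequality in Lemma \ref{key},
\begin{equation}\label{pair}
\text{for }s>0\text{ and }a,a'\in[-s,s],\qquad|H(a)-H(a')|=2s\iff\{a,a'\}=\{s,-s\}.
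\end{equation}
Now
$$H(s)-H(-s)=\int_0^\infty\big(h(z)-h(-z)\big)\big(p(z-s)-p(z+s)\big)\,dz .$$
Here $|h(z)-h(-z)|\leq2z$, and the integral equals $2s$ when $h(z)-h(-z)$ is replaced by $2z$. Equality in the triangle inequality gives $h(z)-h(-z)=2\vartheta z$ for almost all $z>0$, with a constant $|\vartheta|=1$. Hence $H(s)-H(-s)=2\vartheta s$ for all $s$.

For almost all $z>0$ the eigenvalue equation now reads
$$H(f(z))-H(f(-z))=2\zeta\vartheta z .$$
The right side has modulus $2Kz$, and $|f(\pm z)|\leq Kz$. By (\ref{pair}), $(f(z),f(-z))=\pm(Kz,-Kz)$. Substituting back shows that the sign is $\zeta/K$, which does not depend on $z$.
\end{proof}

\section{Appendix 2}
In this appendix we study the extremal model under \textbf{b3}. Write $\lambda=\rho(f_*)$. By the proof of Theorem \ref{extremal}, $\lambda=\sup_r\limsup_nq_n(r)^{1/n}$.

The norm of the extremal process has the law of the chain
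$$R_t=|u(R_{t-1})\ee+\xi_t|.$$
Let $L$ be its kernel and $\nu$ its invariant law. The kernel $L$ preserves nondecreasing functions, because the noncentral chi-square law increases stochastically with its noncentrality. Let $\Theta$ be the first coordinate of a uniform point on the unit sphere. Integrating over spheres gives
$$Q(r,dr')=w\big(u(r)r'\big)L(r,dr'),\qquad w(t)=\frac{\E|\sinh(t\Theta)|}{\E\cosh(t\Theta)}=1-\frac{\E e^{-t|\Theta|}}{\E\cosh(t\Theta)}.$$
The function $w$ is nondecreasing with values in $[0,1)$.

Given the path, \emph{mark} each step $t$ independently with probability $1-w(u(R_{t-1})R_t)$. If $T$ is the first marked step, then $q_n(r)=\PP_r(T>n)$. With $s=u(r)$,
\begin{equation}\label{mark}
(L-Q)\omega(r)=2\,\E\big[\omega(|s\ee+\xi|);\ s+\langle\xi,\ee\rangle<0\big].
\end{equation}
So a step from $r$ is marked with probability $k(r)=2\Phi(-u(r))$. The expected number of marks in $n$ steps is $M_n(r)=\sum_{j<n}L^jk(r)$, which is nonincreasing in $r$.

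\begin{lemma}\label{tools}
For every $n\geq1$ the following statements hold.
\begin{itemize}
\item[(a)] $\lambda^n\geq\nu(q_n)$. In particular $1-\lambda\leq\nu(k)$.
\item[(b)] If $V\geq1$ is a finite function with $Q^nV\leq\theta V$, then $\lambda^n\leq\theta$.
\item[(c)] $1-q_n(r)\geq M_n(r)/(1+M_n(0))$ and $1-\nu(q_n)\leq4n\,\nu(k)/M_n(\sqrt{2d})$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) We use Chebyshev's inequality: two nondecreasing functions of one real random variable have nonnegative covariance. For bounded nondecreasing $\omega\geq0$ we claim that $Q^n\omega\geq q_n\cdot L^n\omega$. This is trivial for $n=0$, and the induction step is
$$Q^{n+1}\omega\geq Q(q_n\cdot L^n\omega)\geq Qq_n\cdot L^{n+1}\omega .$$
The last inequality is Chebyshev's under $L(r,\cdot)$, applied to $w(u(r)\,\cdot)\,q_n$ and $L^n\omega$. A second application, under $\nu$, gives $\nu(q_{n+j})\geq\nu(q_n)\nu(q_j)$. Hence $\nu(q_{nj})\geq\nu(q_n)^j$. On the other hand, (\ref{weighted}) for $f_*$ gives $\nu(q_{nj})\leq C\theta^{nj}$ for every $\theta>\lambda$.

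(b) We have $q_{nj}\leq Q^{nj}V\leq\theta^jV$, and $q_n$ is nonincreasing in $n$.

(c) The strong Markov property at $T$ gives $M_n(r)\leq\PP_r(T\leq n)(1+M_n(0))$.

For the second bound we use (\ref{mark}). Given that it is positive, the overshoot $-(s+\langle\xi,\ee\rangle)$ has density proportional to $e^{-x^2/2-sx}$ on $x>0$. Its second moment is therefore at most $1$. So, given the past and a mark at step $t$, the mean of $R_t^2$ is at most $d$, and $R_t\leq\sqrt{2d}$ with probability at least $1/2$. Counting the marks in $2n$ stationary steps, we obtain
$$2n\,\nu(k)\geq\E_\nu\big[M_n(R_T);\,T\leq n\big]\geq\tfrac12M_n(\sqrt{2d})\,\PP_\nu(T\leq n).\qedhere$$
\end{proof}

We shall apply (b) to functions which add a small multiple of a Lyapunov function to a constant, as in Hairer and Mattingly (2011). Below, $g(r)=r$.

\medskip
\noindent\textbf{Proof of Theorem \ref{worst}(i)}
\begin{proof}
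Here $d=1$ and $Qg=Kg+b$. Let $Z_t=KZ_{t-1}+b+\xi_t$ with $Z_0=R_0$. Then $R_t\geq Z_t$, with equality until $Z$ first becomes negative. The stationary law of $Z$ is normal, with mean $m=b/(1-K)$ and standard deviation $1/\sqrt{1-K^2}$, and the ratio of the two is $\Delta$. Taking $R_0\sim\nu$,
$$\nu(k)=2\PP(KR_{t-1}+b+\xi_t<0)\leq2\PP(Z_t<0)\longrightarrow2\Phi(-\Delta).$$
Lemma \ref{tools}(a) gives the first assertion.

For the last assertion, put $\bar r=b/(\theta-K)$, $B=q_1'(\bar r)\geq0$ and $V(r)=1+Br/(\theta-K)$. The function $q_1(r)=2\Phi(Kr+b)-1$ is concave, and the hypothesis says that $q_1(\bar r)\leq\theta$. Therefore
$$QV(r)\leq q_1(\bar r)+B(r-\bar r)+\frac{B(Kr+b)}{\theta-K}=q_1(\bar r)+\frac{\theta Br}{\theta-K}\leq\theta V(r),$$
and Lemma \ref{tools}(b) applies.

Now let $b\to\infty$. Put $\varepsilon=\Phi(-\Delta)$ and $n=\lceil b^3\rceil$, and start from $r_0=\varepsilon^{-3}$, which exceeds $m$ for large $b$. Then $Z_t$ is normal, with mean $m+K^t(r_0-m)$ and variance $(1-K^{2t})/(1-K^2)$. Since $\log r_0=O(b^2)$, we have $\PP(Z_t<0)\sim\varepsilon$ uniformly in $t\geq b^{5/2}$. For $1\leq i<t$, the sum $Z_i+Z_t$ has mean at least $2m$ and variance at most $2(1+K)/(1-K^2)$. Thus
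$$\PP(Z_i<0,Z_t<0)\leq\Phi\big(-\Delta\sqrt{2/(1+K)}\big)=o(\varepsilon/n).$$
It follows that, uniformly in $b^{5/2}\leq t\leq n$,
$$L^{t-1}k(r_0)\geq2\PP(Z_1,\dots,Z_{t-1}\geq0,\ Z_t<0)\geq(2-o(1))\varepsilon .$$
Hence $M_n(r_0)\geq(2-o(1))n\varepsilon$, while $M_n(0)\leq2n\Phi(-b)\to0$. By Lemma \ref{tools}(c), $q_n\leq1-(2-o(1))n\varepsilon$ on $[0,r_0]$.

Take $V(r)=1+\varepsilon^2r$. Since $Q^ng\leq K^ng+m$, for large $b$ we have
$$Q^nV(r)\leq q_n(r)+\varepsilon^2m+\varepsilon^2r/4 .$$
For $r\leq r_0$ this is at most $(1-(2-o(1))n\varepsilon)V(r)$. For $r>r_0$ it is at most $V(r)/2$. Lemma \ref{tools}(b) gives $1-\lambda\geq(1-\lambda^n)/n\geq(2-o(1))\varepsilon$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{worst}(ii)}
\begin{proof}
Now $R$ has the law of the norm of the linear process $Z_t=KZ_{t-1}+\xi_t$ in $\mathbb R^d$, and $\nu$ is the law of $|Z|$ for $Z\sim N(0,I_d/(1-K^2))$. Since $2\Phi(-x)\leq e^{-x^2/2}$ for $x\geq0$,
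$$1-\lambda\leq\nu(k)\leq\E e^{-K^2|Z|^2/2}=(1-K^2)^{d/2}.$$

The kernel $L$ is reversible and $w(Krr')$ is symmetric in $r,r'$, so $Q$ is self-adjoint on $L^2(\nu)$. Replacing $|z|$ by $|z_1|$ in the definition of $Jg$ shows that $Qg(r)>Kr$ for $r>0$, because $d\geq2$. Let $\theta>\lambda$. For even $n$, Jensen's inequality for the spectral measure, (\ref{sharp}) and (\ref{weighted}) give
$$\Big(\frac{\langle g,Qg\rangle}{\langle g,g\rangle}\Big)^n\leq\frac{\langle g,Q^ng\rangle}{\langle g,g\rangle}\leq C\theta^n .$$
Hence $\lambda\geq\langle g,Qg\rangle/\langle g,g\rangle>K$.

For the asymptotics, let $K\geq1/2$ and put
$$n=\Big\lceil\frac1{1-K}\Big\rceil,\qquad\Gamma=\sum_{j=1}^nj^{-d/2},\qquad\delta=\frac{n^{1-d/2}}\Gamma\leq1 .$$
The constants $c,C>0$ below depend only on $d$. We have $1/8\leq K^n\leq1/2$. For $1\leq j\leq n$ and $Z_0=r\ee$, the law of $Z_j$ is $N(K^jr\ee,\sigma_j^2I_d)$ with $j/64\leq\sigma_j^2\leq j$. Moreover $2\Phi(-1)1_{|z|\leq1}\leq k(|z|)\leq e^{-|z|^2/8}$. Therefore
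$$c\,j^{-d/2}e^{-Cr^2/j}\leq L^jk(r)\leq Cj^{-d/2}.$$
Summing over $j$ gives $1+M_n(0)\leq C\Gamma$ and $M_n(\sqrt{2d})\geq c\Gamma$. Summing over $n/2\leq j<n$ gives $M_n(r)\geq cn^{1-d/2}$ for $r^2\leq4dn$. Also $\nu(k)\leq Cn^{-d/2}$. By Lemma \ref{tools}(c), there is $c_0\in(0,1]$, depending only on $d$, such that
$$\nu(q_n)\geq1-C\delta,\qquad q_n(r)\leq1-c_0\delta\quad\text{for }r^2\leq4dn .$$

Let $x(r)=c_0\delta r^2/(2dn)$ and $V=1+x$. Since $Q\leq L$ and $\E|Z_n|^2\leq r^2/4+dn$,
$$Q^nV\leq q_n+x/4+c_0\delta/2 .$$
If $r^2\leq4dn$, this is at most $(1-c_0\delta/2)V$. Otherwise $x>2c_0\delta$, and it is at most $1+x/2\leq(1-c_0\delta/3)V$. Parts (a) and (b) of Lemma \ref{tools} now give
$$1-C\delta\leq\lambda^n\leq1-c_0\delta/3 .$$
As $K\to1$ we have $\delta\to0$, so $1-\lambda\asymp\delta/n=n^{-d/2}/\Gamma$. Finally, $\Gamma\asymp\log n$ for $d=2$ and $\Gamma\asymp1$ for $d\geq3$.
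\end{proof}

\noindent\textbf{Proof of Proposition \ref{intercept}}
\begin{proof}
The regression function of $Y_t-\alpha$ is bounded by $K|y|+K|\alpha|$, so the upper bound follows from Theorem \ref{extremal}.

For the example we may take $\alpha>0$. Put
$$m=\frac{K\alpha}{2(1-K)},\qquad y_0=\alpha+m,\qquad u(r)=m-K(m-r)^+,$$
and let $f(y)=y_0+f_*(y-y_0)$. A direct computation gives
$$f(y)-\alpha=\begin{cases}K(y-\alpha)^+,&y<y_0,\\ K\min(y,\alpha+2m),&y\geq y_0.\end{cases}$$
This is a bounded function of the form $\psi(y)y$ with $0\leq\psi\leq K$, and $\rho(f)=\rho(f_*)$.

Start the radial chain at $R_0=m$ and set $U_t=m-u(R_{t-1})-\xi_t$. Then $U_1=-\xi_1$. Since $R_t\geq m-U_t$, we have $U_{t+1}\leq KU_t^+-\xi_{t+1}$. By induction,
$$U_t\leq\max_{1\leq j\leq t}\ \sum_{i<j}K^i(-\xi_{t-i}).$$
L\'evy's maximal inequality for sums of independent symmetric variables gives
$$\PP(U_t>m)\leq2\Phi\big(-m\sqrt{1-K^2}\big)=2\Phi(-\Delta/2).$$
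Thus $\nu(k)=\lim_t2\PP(U_t>m)\leq4\Phi(-\Delta/2)$, and Lemma \ref{tools}(a) gives the lower bound on $\rho(f)$. The last assertion follows from this bound and Theorem \ref{worst}(i).
\end{proof}

\begin{thebibliography}{99}
\bibitem{AH} An H.Z., Huang F.C. (1996). The geometrical ergodicity of nonlinear autoregressive models, \emph{Statistica Sinica}, 6, 943--956.
\bibitem{AC} Andrews B., Clutterbuck J. (2009). Lipschitz bounds for solutions of quasilinear parabolic equations in one space variable, \emph{J. Differential Equations}, 246, 4268--4283.
\bibitem{BT} Baernstein A., Taylor B.A. (1976). Spherical rearrangements, subharmonic functions, and $*$-functions in $n$-space, \emph{Duke Math. J.}, 43, 245--268.
\bibitem{Ba} Baxendale P.H. (2005). Renewal theory and computable convergence rates for geometrically ergodic Markov chains, \emph{Ann. Appl. Probab.}, 15, 700--738.
\bibitem{BL} Bhattacharya R., Lee C. (1995). On geometric ergodicity of nonlinear autoregressive models, \emph{Statist. Probab. Lett.}, 22, 311--315.
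\bibitem{CT} Chen R., Tsay R. (1993). Functional-coefficient autoregressive models, \emph{J. Am. Statist. Assoc.}, 88, 298--308.
\bibitem{DT} Doukhan P., Truquet L. (2026). Functional dependence and synchronous coupling in ergodic autoregressions, arXiv:2607.08567.
\bibitem{DE} Durmus A., Eberle A., Enfroy A., Guillin A., Monmarch\'e P. (2021). Discrete sticky couplings of functional autoregressive processes, arXiv:2104.06771.
\bibitem{EM} Eberle A., Majka M.B. (2019). Quantitative contraction rates for Markov chains on general state spaces, \emph{Electron. J. Probab.}, 24; arXiv:1808.07033.
\bibitem{GM} Gobbi F., Mulinacci S. (2020). State-dependent autoregressive models: properties, estimation and forecasting, arXiv:2002.03134.
\bibitem{HM} Hairer M., Mattingly J.C. (2011). Yet another look at Harris' ergodic theorem for Markov chains, in \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, 109--117, Birkh\"auser.
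\bibitem{LR} Lindvall T., Rogers L.C.G. (1986). Coupling of multidimensional diffusions by reflection, \emph{Ann. Probab.}, 14, 860--872.
\bibitem{LT} Lund R.B., Tweedie R.L. (1996). Geometric convergence rates for stochastically ordered Markov chains, \emph{Math. Oper. Res.}, 21, 182--194.
\bibitem{MT} Meyn S., Tweedie R.L. (2009). \emph{Markov Chains and Stochastic Stability}, 2nd ed., Cambridge University Press.
\bibitem{PW} Polyanskiy Y., Wu Y. (2016). Dissipation of information in channels with input constraints, \emph{IEEE Trans. Inform. Theory}, 62, 35--55.
\bibitem{Pr} Priestley M.B. (1980). State-dependent models: a general approach to non-linear time series analysis, \emph{J. Time Series Anal.}, 1, 47--71.
\bibitem{QH} Qin Q., Hobert J.P. (2021). On the limitations of single-step drift and minorization in Markov chain convergence analysis, \emph{Ann. Appl. Probab.}, 31, 1633--1659.
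\bibitem{Ro} Rosenthal J.S. (1995). Minorization conditions and convergence rates for Markov chain Monte Carlo, \emph{J. Am. Statist. Assoc.}, 90, 558--566.
\bibitem{SR} Sixta S., Rosenthal J.S. (2022). Convergence rate bounds for iterative random functions using one-shot coupling, \emph{Statistics and Computing}, 32, 71.
\bibitem{TL} Tong H., Lim K.S. (1980). Threshold autoregression, limit cycles and cyclical data, \emph{J. Roy. Statist. Soc. B}, 42, 245--292.
\end{thebibliography}
\end{document}
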